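# Deterministic Context-Free Languages as a Barrier to Linear-Time, Small-Space String Querying

Claude

*Autonomous unpublished manuscript*

**Abstract.** FC-Datalog is a recursive query language for strings. Bell, Day and Freydenberger identified fragments of it that capture LOGSPACE, and restricted these further to obtain linear time. We show that no query language can be evaluated in linear time and subpolynomial space simultaneously while expressing all deterministic context-free languages.

We construct a deterministic context-free language in LOGSPACE for which time $\tau n$ requires space $n^{2^{-O(\tau^3)}}$, where space is counted as at least $\log n$. The bound is unconditional. It holds for nonuniform randomized algorithms that can, in one step, read any one input letter or compare two factors of the input. It complements the known fact that space $n^\varepsilon$ suffices for linear time, for every $\varepsilon>0$. With polylogarithmic space, our language needs time $\Omega(n(\log\log n)^{1/3})$. The same bound applies to the number of rule applications of any DOLLA+ FC-Datalog program for the language whose equations determine the choice of rule.

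## 1. Introduction

A query over a large document should ideally run in linear time and keep only a few pointers into the text. Regular expressions meet both demands, but cannot describe nested structure. This is one reason to add recursion to languages for information extraction: the study of recursive document spanners was motivated in part by context-free grammars [15]. We ask whether recursion can provide even deterministic grammars while still meeting both demands.

**FC-Datalog.** Freydenberger and Peterfreund [11] introduced FC-Datalog, in which variables range over the factors of a word and rules contain word equations. Bell, Day and Freydenberger [6] defined deterministic fragments, including DOLLA+, that capture LOGSPACE. Their strictly decreasing fragments derive a linear running time from a linear bound on the number of rule applications.

Linearly many rule applications suffice for deterministic regular expressions with back-references. They also suffice for palindromes, which no deterministic pushdown automaton (DPDA) recognizes [6, Section 5]. This raises the converse question of whether they suffice to simulate every DPDA. Inexpressibility for these fragments is left as future work in [6].

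**Deterministic Context-Free Languages.** A DPDA runs in linear time, but its stack may take linear space. One can save space by discarding parts of the stack and recomputing them later. This was developed by Mehlhorn [13] and by von Braunmühl, Cook, Mehlhorn and Verbeek [9], and appears as the compressed stack technique of Barba et al. [3]. With random access to the input, it gives linear time and space $n^\varepsilon$ for each fixed $\varepsilon>0$. The constant in the running time grows as $\varepsilon$ shrinks. Lower bounds for pebbling strategies or for Turing machines with sequential input do not show that this growth is necessary, because a random access algorithm need not simulate the automaton at all.

**Time-Space Tradeoffs.** Arbitrary random access algorithms are modelled by branching programs. Following Beame, Jayram and Saks [4], superlinear time bounds for explicit Boolean functions were proved by Ajtai [1] and by Beame, Saks, Sun and Vee [5]. Those bounds remain superlinear with space $n^{1-\varepsilon}$. By the preceding paragraph, no deterministic context-free language satisfies such a bound. We therefore need an argument that distinguishes space $n^{o(1)}$ from space $n^\varepsilon$.

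**Other Related Models.** Space bounds for context-free recognition are known for streaming algorithms [2, 12], and depend strongly on the order of access. For example, randomized recognition of well-bracketed words with two kinds of brackets needs about $\sqrt n$ space in one pass, but only $O(\log^2n)$ with one pass in each direction [12]. We place no restriction on the order of access or on how often a position is read.

**Contributions of this Paper.** We define a deterministic context-free language $L\in\mathsf{LOGSPACE}$ over a fixed alphabet and prove two results.

- Every randomized branching program for $L$ with time $\tau n$ and space $S\ge\log n$ has $S\ge n^{2^{-O(\tau^3)}}$, even if comparing two factors costs one step (Theorem 3.4). To our knowledge, this is the first superlinear time bound for a deterministic context-free language in small space with random access. It shows that the $n^\varepsilon$ in the known linear-time algorithms cannot be replaced by $n^{o(1)}$.
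- The language $L$ is definable in DOLLA+ FC-Datalog, but every such program whose equations determine the choice of rule needs $\Omega(n(\log\log n)^{1/3})$ rule applications (Theorem 5.2).

The hard words are trees. At each node, pairs of children must be multiplied, and a *key* computed from other children determines which pairs. We show that a fast program must read some of these pairs close together in time. To do so it must learn the keys, and learning a key requires rereading a constant fraction of the node. Rereadings at different levels of the tree add up.

Several ingredients have earlier sources. Colouring time intervals at random and isolating a dominant number of reads come from [1, 4, 5]. The union bound over the initial states of an interval is due to Borodin and Cook [7]. Charging repeated reads to levels is inspired by Pătraşcu and Demaine [14], and our direct product argument follows the conditioning scheme used for parallel repetition [16]. The keys use the monotone expanders of Bourgain and Yehudayoff [8].

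**Structure of this Paper.** Section 2 fixes the models. Section 3 defines $L$ and its hard instances. Section 4 proves a lower bound for programs that read single bits. Section 5 extends it to factor comparisons and to FC-Datalog, and Section 6 lists open problems.

## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$. Logarithms are binary, and sums of bits are taken modulo 2. The *density* of a set of bit strings is its probability under the uniform distribution.

**Definition 2.1.** A *branching program* for words of length $n$ is a directed graph of *states*, with an initial state and with accepting and rejecting sinks. Every other state asks one question and has an outgoing edge for each answer. It asks either for the letter at a given position, or whether the factors at two given intervals are equal. The *time* is the largest number of questions asked on any input. The *space* is the logarithm of the number of states.

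A *randomized* branching program is a distribution over branching programs with common time and space bounds that is correct on each word with probability at least $2/3$. A *bit program* is a branching program on $\{0,1\}^N$ that only asks for single bits. We call these questions *probes*.

A random access machine with read-only input, one letter per input cell, time $T$ and $S$ bits of memory gives a branching program with time at most $T$ and space $O(S+\log(nT))$, whatever its instruction set.

**FC-Datalog.** A rule has a relation atom as its head. Its body consists of relation atoms and equations $x\doteq\alpha$, where $\alpha$ is a word of letters and variables that does not contain $x$. The variable $\mathfrak u$ denotes the input word, and all variables range over its factors. A word is accepted if $\mathrm{Ans}()$ has a derivation tree. The number of *rule applications* is the size of this tree. A program is *linear* if each body has at most one atom that is mutually recursive with the head.

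The head variables and $\mathfrak u$ are *uniquely defined*. So is every variable that occurs in an equation whose other variables are uniquely defined. A *DOLLA+* program is a linear, globally deterministic program in which all variables are uniquely defined [6, Definition 5.6].

We say that the *equations determine the choice of rule* if the equations of two distinct rules for the same relation symbol are never both solvable in $\Sigma^*$ with the same head values and the same value of $\mathfrak u$. This is the form of global determinism used in the proof of [6, Lemma 4.10]. The programs that simulate deterministic multi-head automata have it, so DOLLA+ programs of this kind capture LOGSPACE [6, Theorem 5.8].

**Tools.** Bourgain and Yehudayoff [8] construct, for some constant $c>0$ and all sufficiently large $g$, a constant number of strictly increasing partial maps on $[g]$ such that the images of any set $Y$ with $|Y|\le g/2$ together cover at least $(1+c)|Y|$ elements. We add the inverse maps (see [10, Lemma 6]), reverse one side, and add empty maps to obtain the following form.

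**Theorem 2.2** ([8]). *There are constants $c>0$ and $r\ge2$ with the following property, where $d=2^r$. For all sufficiently large $g$, there are order-reversing partial matchings $\mathcal M_\sigma$, for $\sigma\in\{0,1\}^r$, between two copies of $[g]$, in whose union every set $Y$ of at most $g/2$ vertices on either side has at least $(1+c)|Y|$ neighbours.*

We also use *Lindsey's lemma*. Let $\varphi(y,z)=y^{\mathsf T}Dz+\varphi_1(y)+\varphi_2(z)$ over $\mathbb F_2$, and let $\mathcal Y,\mathcal Z$ have densities $\alpha,\alpha'$. Then
$$\bigl|\mathbb E_{y,z}\,[1_{\mathcal Y}(y)\,1_{\mathcal Z}(z)\,(-1)^{\varphi(y,z)}]\bigr|\le\sqrt{\alpha\alpha'}\;2^{-\operatorname{rank}(D)/2}.$$

## 3. A Hard Language

We first define the language and state the main result. We then describe the words on which the lower bound is proved.

### 3.1. Nodes, Gadgets and Keys

**Definition 3.1.** Nodes, gadgets and items are given by the following grammar. There is a letter $\downarrow_\sigma$ for each $\sigma\in\{0,1\}^r$ and a letter $\mathsf m_D$ for each $D\subseteq\{0,1\}^r$.
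$$\begin{aligned}
\mathit{Node}&\to \mathsf 0\ \mid\ \mathsf 1\ \mid\ \langle\ \mathit{Node}^*\ \#\ \mathit{Gadget}^*\ \#\ \mathit{Node}^*\ \rangle\\
\mathit{Gadget}&\to [\ \mathit{Node}^*\ ;\ \mathit{Item}^*\ ;\ \mathsf a^*\,\mathsf b^*\ ]\\
\mathit{Item}&\to\ \downarrow_\sigma\ \mid\ \mathsf m_D\ \mathit{Node}
\end{aligned}$$
The *value* of a node or gadget is the parity of the number of letters $\mathsf 1$ in it.

Consider a gadget whose first list has values $y_1,\dots,y_g$. Its *selector* is the vector $\sigma$ with $\sigma_j=\sum_{i\equiv j\ (\mathrm{mod}\ r)}y_i$. Place the values on a stack, with $y_g$ on top, and process the items from left to right.

- An item $\downarrow_{\sigma'}$ pops the stack if $\sigma'=\sigma$.
- An item $\mathsf m_Dv$ with $\sigma\in D$ contributes the value of $v$ times the top of the stack.

An empty stack has top 0, and popping it has no effect. The *output* of the gadget is $(o,o')$, where the bit $o$ is the sum of the contributions and $o'$ is the value of the gadget. If its last list is $\mathsf a^i\mathsf b^j$, its *shift* is the integer $oi+o'j$.

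Consider a bracketed node whose *left* list has values $y_1,\dots,y_\ell$ and whose *right* list has values $z_1,\dots,z_m$. Its *key* $\kappa$ is the integer sum of the shifts of the gadgets in its middle list. Its *term* is the bit $\sum_jz_j\,y_{\ell+1-\kappa-j}$, where $y_i=0$ for $i\le0$.

The alphabet also contains two *padding letters* $\diamond_0$ and $\diamond_1$. A word belongs to $L$ if deleting these leaves a node in which the terms of all bracketed nodes, at all depths, sum to 1.

**Example 3.2.** In $\langle\mathsf{10}\,\#\,[\mathsf 1;;\mathsf{ab}]\,\#\,\mathsf 1\rangle$, the gadget has output $(0,1)$. The key is 1 and the term is $z_1y_1=1$, so the word is in $L$. If the $\mathsf 1$ in the gadget becomes $\mathsf 0$, the key is 0 and the term is $z_1y_2=0$.

**Proposition 3.3.** *The language $L$ is deterministic context-free and belongs to LOGSPACE.*

*Proof.* A DPDA keeps the sum of the terms in its control. It also keeps there a constant number of local registers for the syntax, value, selector and output of the current node or gadget. At an opening bracket, it saves the local registers in a stack marker. It pushes the values of the first list above this marker.

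In a gadget, it processes the items as in the definition. At the second semicolon, it clears the stack down to the marker and restores the saved registers, retaining $(o,o')$ and adding $o'$ to the current value. It then pops one left value of the enclosing node for each $\mathsf a$ if $o=1$, and for each $\mathsf b$ if $o'=1$. For each node in a right list, it pops one value and adds the product to the sum. None of these pops passes a marker. At $\rangle$, it clears the remaining values and returns to the enclosing context.

In logarithmic space, brackets are matched by counting, and the syntax at the top level of each bracket pair is a regular condition. Values, selectors, outputs, keys and terms are each computed by counting loops that call only the earlier quantities in this list. The depth of these calls is constant. ∎

**Theorem 3.4.** *There is a constant $C$ such that the following holds for all sufficiently large $n$ and all $\tau\ge1$. If a randomized branching program recognizes $L$ on words of length $n$ in time $\tau n$ and space $S\ge\log n$, then*
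$$S\ \ge\ n^{2^{-C\tau^3}}.$$
*In particular, space $n^{o(1)}$ requires time $\omega(n)$, and polylogarithmic space requires time $\Omega(n(\log\log n)^{1/3})$.*

The proof is completed in Section 5. For comparison, we recall the known upper bound (see [3, 9, 13]), with a short proof in our model.

**Proposition 3.5.** *For every fixed $m\ge1$, every deterministic context-free language has deterministic branching programs with time $O(n)$ and space $O(n^{1/m}\log n)$.*

*Proof.* Take a DPDA that halts in $O(n)$ steps, pushes or pops at most one symbol per step, and inspects its stack only by popping. Choose $b=O(n^{1/m})$ so that $b^m$ bounds the number of steps. Stamp each pushed symbol with the time, control state and input position.

An *$i$-store* represents the symbols that were pushed during an aligned interval of $b^i$ steps and are still on the stack. A 0-store holds at most one symbol. An $i$-store records the lowest and highest remaining symbol of each of its $b$ subintervals. It keeps $(i-1)$-stores only for the current subinterval and for the latest earlier one that has remaining symbols.

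When the latter runs empty, we rebuild the store of the next nonempty subinterval below it. To do this, we rerun the DPDA from the push of its lowest remaining symbol to the push of its highest. This run never inspects anything lower. Each subinterval runs empty in this way at most once, so an $i$-store creates at most $2b$ stores of order $i-1$. Hence at most $(2b)^m$ steps are simulated, using $O(2^mb\log n)$ bits. ∎

### 3.2. The Hard Instances

Let $k$ be an integer larger than a suitable absolute constant, and let $S$ be a power of two. Let $J$ be the least power of two with $J\ge3200d^2\log S$. Put
$$M=4^J,\qquad g=\frac M{2J},\qquad B=4M,\qquad \Lambda=k^{2000k^2},\qquad H=\Lambda^2 .$$
Let $N$ be a positive multiple of $B^{H+1}$, and assume $2^S\ge kN$. We use the consequences $S\ge H\geq\Lambda$, $g\ge S^{10}$ and $B=S^{O(1)}$ without further comment.

A node of *level* 0 is a bit. For $h\in[H]$, a node of level $h$ has $B$ children of level $h-1$. Of these, $2M$ form its left list and $M$ form its right list. The other $M$ lie in $J$ gadgets, each with $g$ children in its first list and $g$ among its items.

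The items are arranged so that a gadget whose children have values $y_1,\dots,y_g$ and $z_1,\dots,z_g$ has
$$o=\sum_{(i,j)\in\mathcal M_\sigma}y_iz_j .$$
To achieve this, give the $j$-th child among the items the letter $\mathsf m_D$, where $D$ contains those $\sigma$ for which $j$ has a partner in $\mathcal M_\sigma$. Before it, place enough letters $\downarrow_\sigma$ to bring that partner to the top. As the matchings reverse order, this is possible with at most $dg$ such letters per gadget.

Gadget number $j\in\{0,\dots,J-1\}$ ends in $\mathsf a^{4^j}\mathsf b^{2\cdot4^j}$. The key of the node therefore lies in $\{0,\dots,M-1\}$, and its binary digits are exactly the gadget outputs. We say that right child $j$ and left child $2M+1-\kappa-j$ form a *matched pair*. There are always $M$ disjoint matched pairs, and the term is the sum of their products.

The *hard word* for $x\in\{0,1\}^N$ is $\langle v_1\cdots v_{N/B^H}\,\#\,\#\,\rangle$, where the $v_i$ have level $H$ and their level-0 nodes spell $x$. Each node of positive level contributes $O(B)$ letters of its own, so the word has length $O(N)$. Let $F(x)=1$ if it belongs to $L$, and $F(x)=0$ otherwise.

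## 4. A Lower Bound for Bit Programs

We show that a fast bit program cannot isolate any substantial set on which $F$ is constant.

**Theorem 4.1.** *With the parameters of Section 3.2, let $\mathcal A\subseteq\{0,1\}^N$ be accepted by a bit program with time $kN$ and space $S$. Then, for uniform $x$ and each $\beta\in\{0,1\}$,*
$$\Pr[x\in\mathcal A\text{ and }F(x)=\beta]\ \ge\ \frac{\Pr[x\in\mathcal A]-2^{-S}}{12k}.$$

Section 4.1 shows that at a typical level the program rereads little and treats siblings alike. Section 4.2 shows that it then rarely reads both members of a matched pair together. Section 4.3 turns this into large product sets on which the program is constant and $F$ is nearly balanced.

### 4.1. Choosing a Level

Fix the program. By letting the sinks make dummy probes, we assume that every run has exactly $kN$ steps. For $0\le h\le H$, divide these steps into consecutive *$h$-segments* of length $S^2B^h$. This length divides $N$. For an input $x$, let $t_h(p)$ be the number of $h$-segments in which position $p$ is probed. Then $t_0(p)\ge t_1(p)\ge\cdots$, and the average of $t_0(p)$ over $p$ is at most $k$.

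Once a level $h\in[H]$ is chosen, we use the following names.

- The $R=N/B^h$ nodes of level $h$ are *blocks*, and their children are *cells*.
- The $(h-1)$-segments are *windows*, and the $h$-segments are *phases*. There are $kR/S^2$ phases, each consisting of $B$ windows.
- The *type* of a position $p$ is $t_{h-1}(p)$.

Let $\pi_v$ be the distribution of the type of a uniform position in the node $v$. Define
$$\delta_h=\operatorname{avg}_p\bigl(t_{h-1}(p)-t_h(p)\bigr),\qquad \rho_h=\operatorname{avg}_{\text{cells }u}\|\pi_u-\pi_{\mathrm{parent}(u)}\|_1 .$$

**Lemma 4.2.** *For every $x$ and uniform $h\in[H]$, we have $\mathbb E\,\delta_h\le k/H$ and $\mathbb E\,\rho_h=O(\sqrt{k/\Lambda})$.*

*Proof.* The sum of the $\delta_h$ telescopes, which gives the first bound.

For the second, split $[H]$ into $\Lambda$ groups $\{a+1,\dots,a+\Lambda\}$. Fix a group. Let $p$ be uniform, let $V_h$ be its ancestor of level $h$, and put $Z=t_a(p)$. As $Z$ is a nonnegative integer with mean at most $k$, its entropy is at most $k+1$. Since $V_{h-1}$ determines $V_h$, the chain rule gives
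$$\sum_{h=a+1}^{a+\Lambda}I(Z;V_{h-1}\mid V_h)\le k+1 .$$
If $\rho_h$ were defined using $t_a$ in place of $t_{h-1}$, Pinsker's and Jensen's inequalities would bound its average over the group by $\sqrt{2(k+1)/\Lambda}$. Returning to $t_{h-1}$ changes it by at most $4\Pr_p[t_a(p)\ne t_{a+\Lambda}(p)]$. These probabilities sum to at most $k$ over all groups. Thus $\mathbb E\,\rho_h\le\sqrt{2(k+1)/\Lambda}+4k/\Lambda$. ∎

### 4.2. Hidden Keys

Let $f$ choose one *free position* in each cell, uniformly and independently. From now on, a window *probes a cell* if it probes the free position of that cell. A matched pair of a block is *joined* if some window probes both of its cells. Let $\chi$ be the fraction of the $RM$ matched pairs that are joined.

**Lemma 4.3.** *For all $x$ outside a set of density at most $2^{-S-1}$, we have $\mathbb E_{h,f}\,\chi=O(k/\Lambda)$.*

If $h$, $f$ and the non-free bits are fixed and the free bits are uniform, the cell values are independent uniform bits. We study a single phase in this setting, starting with one gadget.

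Put $c_1=c/(6rd)$, and let $\gamma>0$ be a small constant, fixed in the next proof. Two sets $Q_1,Q_2$ of cells of a gadget *expose* it if one of the following holds:

1. Some cell of the gadget lies in neither set.
2. Every cell lies in one of the sets, $|Q_1\cap Q_2|\le\gamma g$, and at least $c_1g$ edges of $\mathcal M_\sigma$ have exactly one end in $Q_1$, where $\sigma$ is the selector.

**Lemma 4.4.** *Let the $2g$ cell values of a gadget be uniform. A decision tree queries a set $Q_1$ and produces one of at most $2^{\gamma g}$ messages. A second tree, chosen by the message, queries a set $Q_2$ and then either abstains or guesses $(o,o')$. Then*
$$\Pr[\text{exposed, right guess}]\le\Pr[\text{exposed, wrong guess}]+2^{-\gamma g}.$$

*Proof.* In case 1, flip the first unqueried cell. This preserves both runs and changes $o'$, so it maps right guesses injectively to wrong guesses.

Partition the inputs in case 2 on which a guess is made according to the following data: the message, the guess, the sets $Q_1$ and $Q_2$, the values on $Q_1\cap Q_2$, and the contributions of $Q_1$ and of its complement to $\sigma$. Each class is a product of a set of assignments to $Q_1\setminus Q_2$ and a set of assignments to $Q_2\setminus Q_1$. On the class, $o$ has the form required by Lindsey's lemma, with rank at least $(c_1-\gamma)g$.

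Let $\mu_1$ be the probability that the first tree queries exactly $Q_1$ and produces the given message. Let $\mu_2$ be the probability that the tree for this message queries exactly $Q_2$ on a uniform input. With $i=|Q_1\cap Q_2|$, the two factors of the class have densities at most $2^i\mu_1$ and $2^i\mu_2$, and the values on the intersection have probability $2^{-i}$. Hence
$$\bigl|\mathbb E[1_{\text{class}}\,(-1)^o]\bigr|\le\sqrt{\mu_1\mu_2}\;2^{-(c_1-\gamma)g/2}\le\tfrac12(\mu_1+\mu_2)\,2^{-(c_1-\gamma)g/2}.$$

For a fixed message, $\mu_1$ sums to at most 1 over $Q_1$, and $\mu_2$ sums to at most 1 over $Q_2$. Either set together with the intersection determines the other. So each set occurs with at most $\sum_{i\le\gamma g}\binom{2g}i\le(6/\gamma)^{\gamma g}$ partners. The sum over all classes is therefore at most
$$4d^2\,2^{2\gamma g}\,(6/\gamma)^{\gamma g}\,2^{-(c_1-\gamma)g/2}\le2^{-\gamma g}$$
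for small enough $\gamma$. In case 2, the guess for $o$ is thus right and wrong with probabilities that differ by at most $2^{-\gamma g}$. This implies the claim. ∎

**Definition 4.5.** A *phase program* has at most $2^S$ states, a fixed initial state, and $B$ rounds. In each round, the current state chooses a decision tree of depth at most $6S^2$ on the cell values, and this tree determines the next state. No cell is queried twice in one round.

The *excess* of a set of cells in a run is the number of queries to it minus the number of its cells that are queried. A block is *frugal* if its excess is at most $\gamma gJ/(16d)$.

An *address* consists of a round and two indices $i,j\le6S^2$. It names the $i$-th and $j$-th cells queried in that round, if they exist. It *hits* a block if these are the left and right cell of a matched pair of that block.

An address that hits a block reveals its key, and with it the outputs of all its gadgets. This is why hits are unlikely.

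**Lemma 4.6.** *For every phase program and every sequence of $S$ addresses, the probability over uniform cell values that the addresses hit $S$ distinct frugal blocks is at most $2^{-SJ/(640d^2)}$.*

*Proof.* **Cuts.** A gadget is *cut* at the end of the first round by which at least $g/(3r)$ of its cells have been queried. Let $Q_1$ and $Q_2$ be its cells queried before and after the cut. For a gadget that is never cut, $Q_1$ contains all its queried cells and $Q_2$ is empty. In both cases $|Q_1|<g/(3r)+6S^2\le g/(2r)$. So each of the $r$ disjoint sums that define the selector contains a cell outside $Q_1$.

For a cut gadget, apply Theorem 2.2 to the larger side of $Q_1$. This side has at least $cg/(6r)$ neighbours outside $Q_1$. Hence there is a first $\sigma^*$ such that at least $c_1g$ edges of $\mathcal M_{\sigma^*}$ have exactly one end in $Q_1$. For an uncut gadget, put $\sigma^*=0^r$.

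Call a gadget *unlucky* if it is uncut or $\sigma=\sigma^*$. Call it *cheap* if it receives at most $(2+\gamma)g$ queries. A cheap unlucky gadget is exposed by $Q_1,Q_2$. A gadget that is not cheap has excess above $\gamma g$, so a frugal block has at most $J/(16d)$ such gadgets.

**Few blocks are lucky.** Call a block *lucky* if fewer than $J/(2d)$ of its gadgets are unlucky. Follow the run, and reveal whether $\sigma=\sigma^*$ for each gadget when it is cut, breaking ties in a fixed order. Reveal this for the uncut gadgets last. Given the queries and revelations so far, the unqueried cells of the current gadget are uniform. Each revelation is therefore positive with conditional probability exactly $1/d$.

Rank the blocks by their first revelation. The rank and gadget number of the next revelation are determined by the past. Thus the outcomes, indexed by rank and gadget number, are independent. A lucky block contains a cut gadget, so its rank is at most
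$$P=\frac{6S^2B}{g/(3r)}=144rS^2J\le\exp\Bigl(\frac J{16d}\Bigr).$$
By the Chernoff bound, a given rank has fewer than $J/(2d)$ positive outcomes with probability at most $\exp(-J/(8d))$. Therefore
$$\Pr[\text{at least }S/2\text{ blocks are lucky}]\le\Bigl(P\exp\Bigl(-\frac J{8d}\Bigr)\Bigr)^{S/2}\le\exp\Bigl(-\frac{SJ}{32d}\Bigr).\tag{1}$$

**Conditioning.** Say that the addresses *select* blocks $v_1,\dots,v_S$ if these are distinct and, for each $i$, the $i$-th address names a left and a right cell of $v_i$ that would be matched under some key in $\{0,\dots,M-1\}$. These keys give guesses for the outputs of $SJ$ gadgets, indexed by $[S]\times[J]$.

For $I\subseteq[S]\times[J]$, let $\mathcal E_I$ be the event that the addresses select blocks, at most $SJ/(16d)$ of the selected gadgets are not cheap, and all guesses indexed by $I$ are right. The event in the lemma implies every $\mathcal E_I$.

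We claim that if $|I|\le SJ/(16d)$ and $\Pr[\mathcal E_I]\ge2^{-SJ/(64d)}$, then some $\iota\notin I$ satisfies
$$\Pr[\mathcal E_{I\cup\{\iota\}}]\le\Bigl(1-\frac1{40d}\Bigr)\Pr[\mathcal E_I].\tag{2}$$
Starting from $I=\emptyset$ and applying (2) until one of its hypotheses fails proves the lemma.

By (1), conditioned on $\mathcal E_I$, there are fewer than $S/2$ lucky blocks with probability at least $1/2$. In that case, at least $SJ/(4d)$ selected gadgets are unlucky. At least $SJ/(8d)$ of them are also cheap and have their index outside $I$. So for some $\iota\notin I$, gadget $\iota$ is exposed with conditional probability at least $1/(16d)$.

Fix a tuple of distinct blocks $v_1,\dots,v_S$. This fixes the gadget $G$ with index $\iota$. Also fix all cell values outside $G$. The run up to the cut of $G$, or the whole run if $G$ is never cut, is now a decision tree on $G$. Let its message contain the round, the state, the cells named by the addresses so far, and the number of queries so far to each gadget of $v_1,\dots,v_S$. This takes $O(S^2)\le\gamma g$ bits.

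A second tree finishes the run. From the message, its own run and the fixed values, it can tell whether the addresses select $v_1,\dots,v_S$ and $\mathcal E_I$ holds. Here we use that $\iota\notin I$. If both hold, it outputs the guess for $G$, and otherwise it abstains.

Apply Lemma 4.4, average over the fixed values, and sum over the at most $R^S\le2^{S^2}$ tuples. This gives
$$\Pr[\mathcal E_I,\ \iota\text{ exposed and right}]\le\Pr[\mathcal E_I,\ \iota\text{ exposed and wrong}]+2^{S^2-\gamma g}.$$
The last term is less than $\Pr[\mathcal E_I]/(80d)$. So, conditioned on $\mathcal E_I$, guess $\iota$ is wrong with probability at least $\frac12(\frac1{16d}-\frac1{80d})=\frac1{40d}$. This proves (2). ∎

*Proof of Lemma 4.3.* Say that a phase program *overflows* if more than $SM+B$ matched pairs in frugal blocks have both cells queried in a common round. Each block has only $M$ matched pairs. So in this case, at least $B^S$ sequences of $S$ addresses hit distinct frugal blocks. There are $36S^4B$ addresses. By Lemma 4.6 and Markov's inequality, the probability of an overflow is at most
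$$\bigl(36S^4\,2^{-J/(640d^2)}\bigr)^S\le(36/S)^S\le2^{-5S}.$$

Fix $h$, $f$ and the non-free bits. A window started in a given state is then a decision tree on the cell values, once repeated queries are omitted. Truncate these trees at depth $6S^2$, labelling new leaves with arbitrary states. Each of the at most $2^S$ initial states now gives a phase program. Over uniform $x$ and random $h,f$, the probability that one of them overflows is at most $2^{-4S}$. Hence, outside a set of inputs of density $S2^{-4S}\le2^{-S-1}$, this probability over $h,f$ alone is at most $1/S$. Fix an input $x$ outside that set.

For each $h$, the number of cells probed by a given window is a sum of independent indicators over $f$, with mean at most $S^2$. By the Chernoff bound, it exceeds $6S^2$ with probability at most $2^{-6S^2}$. There are at most $2^S$ windows, so truncation affects the run on $x$ with probability at most $1/S$.

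Suppose that there is no overflow and that truncation has no effect. Pairs joined during a phase in which their block is frugal then number at most $(kR/S^2)(SM+B)\le2kRM/S$. A block that is not frugal in a phase contributes at most $M$ pairs, and has excess above $\gamma M/(32d)$ in that phase. The total excess over all phases and blocks is $\sum_u(t_{h-1}-t_h)(f(u))$, whose mean over $f$ is $4RM\delta_h$. Altogether,
$$\mathbb E_{h,f}\,\chi\le\frac2S+\frac{2k}S+\frac{128d}\gamma\,\mathbb E_h\,\delta_h=O(k/\Lambda)$$
by Lemma 4.2. ∎

### 4.3. Product Sets

Put $K=k^3$ and $\eta=K^{-200k^2}$. Choose $j$ uniformly from $\{2,\dots,40k+1\}$ and put $q=K^{-j}$. Independently colour each window *red* with probability $q$, *blue* with probability $q$, and *grey* otherwise. Let $\Theta$ consist of $h$, $f$, $j$ and the colouring. Its distribution does not depend on $x$.

**Definition 4.7.** For given $x$, $\Theta$ and $0\le t<2k$, define the following sets of matched pairs.

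- $U$ contains the pairs with no cell probed by a grey window.
- $A$ contains the pairs in $U$ whose left cell is probed by exactly $t$ red windows and whose right cell is probed by no red window.
- $A'$ contains the pairs in $U$ whose right cell is probed by exactly $t$ blue windows and whose left cell is probed by no blue window.
- $E=A\cap A'$.

The input $x$ is *$t$-good* if
$$|E|\ge\frac{\eta RM}2,\qquad|A\mathbin\triangle A'|\le\frac{480}{k^2}|E|,\qquad|U|\le2^{6k}|E| .$$

Only red windows see the left cells of $E$, and only blue windows see its right cells. The second inequality says that either colour, together with grey, almost determines $E$.

**Lemma 4.8.** *Let $x$ lie outside the exceptional set of Lemma 4.3. With probability at least $1/2$ over $\Theta$, it is $t$-good for some $t<2k$.*

*Proof.* Put $\zeta=4\rho_h+\mathbb E_f\,\chi$. Lemmas 4.2 and 4.3 give $\mathbb E_h\,\zeta=O(\sqrt{k/\Lambda})$. So $\zeta\le\eta/K$ with probability at least $0.95$. Fix such a level $h$.

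**A dominant type.** Let $\omega_s=(\operatorname{avg}_v\pi_v(s)^2)^{1/2}$, where $v$ ranges over the blocks. The average type is at most $k$, so some $s_0<2k$ has $\omega_{s_0}\ge1/(4k)$. For $i\ge1$, let $s_i$ be the least $s$ that maximizes $\omega_sK^{-is}$. As $K>4k$, we have $s_0\ge s_1\ge s_2\ge\cdots$. This sequence changes fewer than $2k$ times. With probability at least $0.9$ over $j$, we therefore have $s_{j-1}=s_j=s_{j+1}$.

Fix such a $j$, call the common value $t$, and put $\mu=\omega_tq^t$. Using maximality at $j-1$ for $s>t$ and at $j+1$ for $s<t$, we obtain
$$\omega_sq^s\le\mu K^{-|s-t|}\quad\text{for all }s.\tag{3}$$
Moreover $\mu\ge\omega_{s_0}q^{s_0}\ge K^{-100k^2}$, so $\mu^2\ge\eta$.

**Expectations.** Let $W$ be the distribution of the types of the two free positions of a uniform matched pair, over random $f$. The two free positions are independent given the pair. So $W$ is within $\ell_1$-distance $4\rho_h$ of $W^\circ=\operatorname{avg}_v\pi_v\otimes\pi_v$. We have $W^\circ(t,t)=\omega_t^2$, and $W^\circ(s,s')\le\omega_s\omega_{s'}$ by the Cauchy–Schwarz inequality.

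Consider a pair with types $(s,s')$ that is not joined. Over the colouring, it lies in $U$ with probability $(2q)^{s+s'}$ and in $A$ with probability $\binom stq^{s+s'}$. If $s=s'=t$, it lies in $A$ exactly when it lies in $E$. The statements for $A'$ are symmetric.

We have $\binom st\le(2k)^{|s-t|}$. Put $\nu=2\sum_{i\ge1}(2k/K)^i\le5/k^2$. Joined pairs and the difference between $W$ and $W^\circ$ together account for an error of at most $\zeta$. So (3) gives
$$\begin{aligned}
\mathbb E|E|/(RM)&\ge\mu^2-\zeta\ge0.9\mu^2,\\
\mathbb E|A\mathbin\triangle A'|/(RM)&\le2\mu^2\bigl((1+\nu)^2-1\bigr)+2\zeta\le24\mu^2/k^2,\\
\mathbb E|U|/(RM)&\le(2^{t+1}\mu)^2+\zeta\le2^{5k}\mu^2 .
\end{aligned}$$

**Concentration.** Condition on the free positions of one pair and on colours of its windows that put it in $E$. There are fewer than $4k$ such windows. In expectation, they probe at most $4kS^2$ other cells. For any other pair, the conditional probability that it avoids these windows and lies in $E$ is at most its unconditional probability of lying in $E$. Hence $\operatorname{Var}|E|\le(1+4kS^2)\,\mathbb E|E|$.

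Since $\mathbb E|E|\ge0.9\eta M\ge S^8$, Chebyshev's inequality gives $|E|\ge\mu^2RM/2$ with probability at least $0.99$. By Markov's inequality, each of $|A\mathbin\triangle A'|$ and $|U|$ is at most ten times the above bound on its mean with probability at least $0.9$. These three events imply that $x$ is $t$-good. The failure probabilities in this proof sum to less than $1/2$. ∎

**Lemma 4.9.** *Fix $\Theta$ and $t<2k$, and let $\mathcal G$ be the set of $t$-good inputs. For each $\beta\in\{0,1\}$,*
$$\Pr[x\in\mathcal A\text{ and }F(x)=\beta]\ge\tfrac13\bigl(\Pr[x\in\mathcal A\cap\mathcal G]-2^{-2S}\bigr).$$

*Proof.* It suffices to prove this for each assignment to the non-free bits. We fix one and regard an input as its vector $X$ of cell values. The *record* of $X$ consists of the states at the ends of all windows and, for each block, its key, the sum of its left cells and the sum of its right cells. A record takes at most $4kRM/S+R(2J+2)\le\eta RM/20$ bits.

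Call two inputs *equivalent* if they have the same record and the same sets $U,A,A'$, and agree outside the cells of $E$. Acceptance and goodness are constant on each class.

**Each class is a product.** Let $X$ and $X'$ be equivalent. Let $Z$ agree with $X$ on the left cells of $E$, and with $X'$ elsewhere. Start each window in the state given by the record. On $X$, no grey or red window probes a right cell of $E$, so these windows behave on $Z$ as on $X$. Likewise, the grey and blue windows behave on $Z$ as on $X'$.

By induction over the windows, the run on $Z$ passes through the recorded states. The keys and the recorded sums are also unchanged. Further, $Z$ has the same $U$ and $A$ as $X$, and the same $A'$ as $X'$. So $Z$ lies in the same class. With $m=|E|$, the class therefore has the form $\mathcal Y\times\mathcal Z\subseteq\{0,1\}^m\times\{0,1\}^m$, where the factors describe the left and right cells of $E$.

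**Almost all good inputs lie in large classes.** The *advice* of a good input consists of $m$, the record, and the ranks of the elements of $A\mathbin\triangle A'$ within $U$, in a fixed order of pairs. Put $\epsilon=480/k^2$. For given $m$, the number of possible advices is at most
$$2^{m/10}\sum_{i\le\epsilon m}\binom{2^{6k}m}i\le2^{m/10}\,(3\cdot2^{6k}/\epsilon)^{\epsilon m}\le2^{m/5}.$$

For each advice, define a decision tree as follows. It simulates the grey and blue windows from their recorded starting states. With the recorded keys, this determines $U$ and $A'$, and the advice then determines $A$ and $E$. The tree then queries all remaining cells except the left cells of $E$.

A good input with this advice reaches a leaf with exactly $2^m$ inputs. All good inputs with the same advice and the same leaf are equivalent and agree on the right cells of $E$. So there are at most $|\mathcal Y|$ of them. The leaves are disjoint, so the good inputs with this advice and $|\mathcal Y|<2^{3m/4}$ have density at most $2^{-m/4}$. The same holds for $\mathcal Z$, with the colours exchanged. Thus both factors have size at least $2^{3m/4}$, except for good inputs of total density at most
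$$2\sum_{m\ge\eta RM/2}2^{m/5-m/4}\le2^{-2S}.$$

**The function $F$ is nearly balanced on large classes.** A term at a level below $h$ depends on a single cell value. A term at a level above $h$ depends only on the values of the blocks, which are constant on a class. At level $h$, the products of pairs outside $E$ are constant. Hence $F(y,z)=\sum_{i=1}^my_iz_i+\varphi_1(y)+\varphi_2(z)$ on the class.

By Lindsey's lemma, the average of $(-1)^F$ over a large class has absolute value at most $2^{m/2}/\sqrt{|\mathcal Y||\mathcal Z|}\le2^{-m/4}\le1/3$. So each value of $F$ occurs on at least a third of the class. Summing over the large good classes in $\mathcal A$ proves the lemma. ∎

*Proof of Theorem 4.1.* By Lemma 4.8 and averaging, some $\Theta$ and $t<2k$ satisfy
$$\Pr[x\in\mathcal A\cap\mathcal G]\ge\frac{\Pr[x\in\mathcal A]-2^{-S-1}}{4k}.$$
Now apply Lemma 4.9 and use $4k\,2^{-2S}\le2^{-S-1}$. ∎

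## 5. Applying the Lower Bound: Comparisons and FC-Datalog

A word equation can compare many letters at once. We remove this advantage by inserting random padding, which makes most comparisons fail regardless of $x$.

Say that $k$ and $S$ *fit* $n$ if $B^{H+1}\le\sqrt n$. If they do not fit, then $B=S^{O(1)}$ gives
$$\frac{\log n}{\log S}\le2^{O(k^2\log k)}.\tag{4}$$
If they fit and $n$ is large, choose a multiple $N=\Theta(n)$ of $B^{H+1}$ for which the hard words have length at most $n/2$. Insert one padding letter after every letter of the hard word for $x$, and append more padding to reach length $n$. Let the bit string $\xi$ choose the padding letters, and call the result $w(x,\xi)$. It belongs to $L$ if and only if $F(x)=1$. Its *data positions* are those that hold the bits of $x$.

A *symbolic word* is a word over $\Sigma\cup[n]$, in which $p\in[n]$ stands for the $p$-th input letter. A *test* is an equation between two symbolic words of equal length. A position is *involved* in a test if one of its occurrences faces a different symbol on the other side. A test *survives* $\xi$ if it is true on $w(x,\xi)$ for some $x$. For fixed $\xi$, a test that does not survive needs no probes, and a surviving test can be evaluated by probing its involved data positions.

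A position $p$ is a *break* of a collection of symbolic words if some occurrence of $p$ is not directly followed by $p+1$, or some occurrence of $p+1$ is not directly preceded by $p$. An interval of positions has at most two breaks. Concatenating words of a collection and letters creates no new break, and taking a factor creates at most two.

**Lemma 5.1.** *Consider at most $2^s$ lists of tests, each with at most $s$ tests and at most $s$ breaks. For all but a $2^{-s}$ fraction of the strings $\xi$, the surviving tests of each list together involve at most $7s$ data positions.*

*Proof.* There are at most $2^{2s}$ sublists. Fix one that involves more than $7s$ data positions. More than $6s$ of these are not breaks. Let such a position $p$ face a symbol $a\ne p$. Then this occurrence of $p$ is followed by the padding position $p+1$. That position faces the symbol after $a$, which cannot be $p+1$, as $p$ is not a break.

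If all tests of the sublist survive, each of these padding positions must face either a fixed padding letter or another padding position, and must carry the same letter. Such equations on more than $6s$ independent bits have rank at least $3s$. So they hold with probability at most $2^{-3s}$. A union bound completes the proof. ∎

*Proof of Theorem 3.4.* Write $S_0$ for the space of the given program, rounded up. We may assume $\tau\le\log n$, since the claim is trivial otherwise. Choose $k=\Theta(\tau\log(2\tau))$ and a power of two $S=\Theta(S_0)$, both with sufficiently large constants. We show that they do not fit $n$. Since $k^2\log k=O(\tau^3)$, the theorem then follows from (4).

Suppose that they fit. A majority vote over $O(\log k)$ runs reduces the error to $1/(100k)$, with time $O(\tau n\log k)$ and space $O(S_0)$. By averaging, some deterministic program with these bounds errs on at most a $1/(100k)$ fraction of the words $w(x,\xi)$.

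For each path of at most $S_0$ edges in this program, list the comparisons on the path as tests. Lemma 5.1 applies with $s=O(S_0)$. By Markov's inequality, we can fix a $\xi$ that satisfies the conclusion of that lemma and for which the error over $x$ is at most $1/(30k)$.

Divide the run into epochs of $S_0$ questions. A bit program simulates an epoch with $O(S_0)$ probes, by remembering the state in which the epoch began and all bits probed since. Its time is $O(\tau n\log k)\le kN$ and its space is at most $S$.

Apply Theorem 4.1 to the inputs that it accepts with $\beta=0$, and to those that it rejects with $\beta=1$. Its error is at least $(1-2^{1-S})/(12k)>1/(30k)$, a contradiction. ∎

FC-Datalog has one further ability. When a rule defines a new variable as a concatenation, the semantics checks that the result occurs somewhere in the input. This is a search, so Theorem 3.4 does not directly bound the number of rule applications. However, a failed search can only cause rejection, and Theorem 4.1 is strong enough to handle each search separately.

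**Theorem 5.2.** *The language $L$ is defined by a DOLLA+ FC-Datalog program whose equations determine the choice of rule. For every such program and all sufficiently large $n$, some word of length $n$ in $L$ needs $\Omega(n(\log\log n)^{1/3})$ rule applications.*

*Proof.* The first claim follows from Proposition 3.3 and [6, Theorem 5.8]. For the second, fix the program, and let constants depend on it. Suppose that all accepted words of length $n$ need at most $\tau n$ rule applications, where $\tau\le\log n$ is a positive integer. Choose $k=\Theta(\tau)$ and a power of two $S=\Theta(\log n)$, with sufficiently large constants. By (4), it suffices to show that they do not fit $n$. Suppose that they do.

**The relaxed run.** Evaluate the program top-down and depth-first, treating the recursive atom of each body last, but let the variables range over all of $\Sigma^*$. Each new variable is either a concatenation of known values and letters, or a factor of a known value whose place is determined by lengths. At most one rule applies to each atom. By linearity, only $O(1)$ atoms are pending at any time.

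This *relaxed run* fails if no rule applies to some atom or if it exceeds $\tau n$ steps. A word of length $n$ is in $L$ if and only if its relaxed run succeeds and all values in the applied rules are factors of the word.

**Simulation.** Put $\ell=\lceil6\log n\rceil$ and divide the relaxed run into epochs of $\ell$ steps. At the start of an epoch, each argument of a pending atom is stored either as an explicit word of length at most $\ell$ or as an interval of positions. Within the epoch, values are symbolic words, determined by this configuration and the rules applied since.

Trying all rules for one atom creates $O(1)$ tests and $O(1)$ new breaks. An equation whose sides have different lengths is false without a test. There are $2^{O(\ell)}$ choices of a configuration and a sequence of rules. By Lemma 5.1, for almost all $\xi$, every epoch can be simulated with $O(\ell)$ probes.

The *pattern* of a word is obtained by replacing every non-padding letter by a blank. For fixed $\xi$, the pattern of a symbolic word is known without probes. Two distinct input intervals of length $\ell$ have the same pattern with probability at most $2^{-(\ell-1)/2}$. We can therefore fix $\xi$ so that every epoch needs $O(\ell)$ probes and all intervals of length $\ell$ have different patterns.

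At the end of an epoch, we probe the pending values of length at most $\ell$ and store them explicitly. A longer value is replaced by the unique interval with its pattern. If there is no such interval, the simulation stops. It is faithful as long as all values in the rules applied so far are factors of the input. It takes time $O(\tau n)$ and space $O(\log n)$.

**Separating the searches.** Let the bit program $\Pi_0$ accept if the simulated run fails. For $i\in[\tau n]$, let $\Pi_i$ accept if the simulation reaches an $i$-th rule application and one of its values is not a factor of the input. To check a value of length at most $\ell$, it scans the input while remembering the last $\ell$ letters. To check a longer value, it compares it with the only possible interval, if there is one. Each of these programs has time at most $kN$ and space at most $S$.

If $F(x)=1$, the simulation is faithful and no $\Pi_i$ accepts. If $F(x)=0$, then either some step $i$ is the first to use a value that is not a factor, and $\Pi_i$ accepts, or the relaxed run fails without such a step, and $\Pi_0$ accepts.

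Theorem 4.1, applied to the program that accepts everything, gives $\Pr[F(x)=0]\ge1/(13k)$. So some $\Pi_i$ accepts a set of density at least $1/(13k(\tau n+1))>2^{-S}$. By Theorem 4.1, this set contains an input with $F(x)=1$, a contradiction. ∎

Theorem 5.2 counts all rule applications, including those in subroutines. Among the programs that it covers, any restriction that makes this count linear loses part of LOGSPACE, and in fact loses a deterministic context-free language.

## 6. Conclusions and Future Work

Every deterministic context-free language can be recognized in linear time and space $n^\varepsilon$. We have shown that this cannot be improved to space $n^{o(1)}$, even with randomness, nonuniformity and constant-time factor comparisons. The language that witnesses this lies in LOGSPACE, so linear time and logarithmic space are each attainable on their own. A query language that includes deterministic grammars must give up achieving them together.

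A quantitative gap remains. For large constant $\tau$, the best space exponent for $L$ in time $\tau n$ lies between $2^{-O(\tau^3)}$ and the value $O(1/\log\tau)$ given by the proof of Proposition 3.5. Our model also charges one step for each letter that is read, so it does not cover inputs packed into machine words.

Finally, $L$ was designed for the proof, and its hardness comes from stack movements that depend on computed values. We do not know whether a visibly pushdown language or an LL(1) language can be equally hard. These classes are natural targets for further efficient fragments of FC-Datalog.

## References

1. M. Ajtai. A non-linear time lower bound for Boolean branching programs. *Theory of Computing* 1, 2005.
2. A. Babu, N. Limaye, J. Radhakrishnan, G. Varma. Streaming algorithms for language recognition problems. arXiv:1104.0848.
3. L. Barba, M. Korman, S. Langerman, K. Sadakane, R. I. Silveira. Space-time trade-offs for stack-based algorithms. *Algorithmica* 72, 2015. arXiv:1208.3663.
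4. P. Beame, T. S. Jayram, M. Saks. Time-space tradeoffs for branching programs. *J. Comput. Syst. Sci.* 63, 2001.
5. P. Beame, M. Saks, X. Sun, E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. *J. ACM* 50, 2003.
6. O. M. Bell, J. D. Day, D. D. Freydenberger. FC-Datalog as a framework for efficient string querying. ICDT 2025. Numbering follows the extended version, arXiv:2501.10344.
7. A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11, 1982.
8. J. Bourgain, A. Yehudayoff. Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.* 23, 2013.
9. B. von Braunmühl, S. Cook, K. Mehlhorn, R. Verbeek. The recognition of deterministic CFLs in small time and space. *Information and Control* 56, 1983.
10. V. Dujmović, A. Sidiropoulos, D. R. Wood. Layouts of expander graphs. arXiv:1501.05020.
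11. D. D. Freydenberger, L. Peterfreund. The theory of concatenation over finite models. ICALP 2021. arXiv:1912.06110.
12. F. Magniez, C. Mathieu, A. Nayak. Recognizing well-parenthesized expressions in the streaming model. *SIAM J. Comput.* 43, 2014. arXiv:0911.3291.
13. K. Mehlhorn. Pebbling mountain ranges and its application to DCFL-recognition. ICALP 1980.
14. M. Pătraşcu, E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35, 2006.
15. L. Peterfreund, B. ten Cate, R. Fagin, B. Kimelfeld. Recursive programs for document spanners. ICDT 2019.
16. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.
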